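# Social Interactions in Large Networks: Efficient Estimation from Subnetworks of Sublogarithmic Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a network must be seen around each of $n$ players to estimate a discrete choice game of incomplete information. Xu (2018) matches the maximum likelihood estimator by solving subnetwork games whose radius is a power of $n$. We show that estimators of his type need a radius of order $\ln n$, and we construct one that needs only $\sqrt{\ln n}$. It uses observed actions in successive layers of the network to reduce the truncation bias at radius $h$ from exponential in $h$ to exponential in $h^2$. On all bounded-degree networks it is $\sqrt n$-consistent, with a bounded expected number of interviews per sampled player. Under an overlap condition that admits small-world networks, it is equivalent to maximum likelihood. Over the class of shock distributions considered, the radius is optimal within a factor of two.

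**Keywords:** Local interaction, social networks, snowball sampling, bias correction, minimax lower bound

**JEL:** C13, C35, C57, C72

## 1. Introduction

In a network game, a player's behavior depends on her friends, on their friends, and so on. The likelihood of a single choice therefore involves the entire network, while a survey can trace friendships for only a few steps. This paper studies how many steps are needed.

Our starting point is Theorem 3 of Xu (2018). For each player, he solves the game restricted to those within distance $h$ of her, and he maximizes the resulting approximated likelihood. This estimator, the AMLE, is asymptotically equivalent to the maximum likelihood estimator (MLE). The theorem assumes logit shocks, weak interactions, bounded degrees, i.i.d. covariates, a locally convergent random graph, and a radius proportional to a power of $n$. Since the truncation error decays geometrically, his argument also works for a large multiple of $\ln n$. When neighborhoods grow geometrically, however, a subnetwork of logarithmic radius still contains a polynomial number of players.

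We go below the logarithmic radius by using information that the AMLE discards. The action of a distant player is an unbiased signal of her equilibrium choice probability, and players at different distances give independent signals. We expand the truncation error so that each term is linear in the probabilities at each distance. Every term can then be estimated without bias. If $\rho<1$ is the contraction modulus of the game, the bias left after $h$ steps is $O(\gamma^{h^2/2})$ for every $\gamma\in(\rho,1)$, uniformly over all networks.

The resulting estimator needs a radius of only
$$(1+o(1))\sqrt{\ln n/\ln(1/\gamma)}.$$
It is $\sqrt n$-consistent on all networks of bounded degree. It is equivalent to the MLE when influence does not concentrate on a few players, for example when friendships are reciprocal and degrees are polylogarithmic. This covers small-world networks, a case that Xu leaves open. His theorem is the special case of ours in which no correction is made, and that case needs no restriction on the network beyond identification.

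We also prove lower bounds. Estimators that ignore neighbors' actions need a logarithmic radius. For some shock distributions in our class, every estimator needs asymptotically half the radius that ours uses. For logit shocks we prove a weaker bound, of order $\ln\ln n$.

Our work is related to Brock and Durlauf (2001), Lee, Li and Lin (2014) and Lin and Xu (2017), who take the interaction structure as observed. The contraction condition and the practice of conditioning on public information come from this literature. Qi (2026) obtains $\sqrt n$-inference from egocentric samples of a dense network, using a link formation model and the covariates and actions of all agents. We use no formation model and no data outside the subnetworks. Neuman and Tuschmann (2026) study local approximation of equilibria, and their reconstruction from boundary values, in stochastic games on sparse graphs.

Removing bias with products of independent residuals is the idea behind higher-order influence functions and higher-order orthogonality. See Robins et al. (2008), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al. (2026). Here each player acts only once, the nuisance parameter has unrestricted dimension, and the order of the correction diverges. Our expansion, an analogue of Newton's divided differences, uses the equilibrium conditions in place of repeated observations. The device of randomizing the truncation level is due to McLeish (2011) and Rhee and Glynn (2015).

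Section 2 presents the model and the expansion. Section 3 treats identification. Section 4 gives the estimator, its limiting distribution and the lower bounds, and Section 5 closes with open questions. All proofs are in the appendices.

## 2. The Model

Let $N$ be a finite set of players. Player $j$ has covariates $X_j\in\mathcal X\subset\mathbb R^d$ and a set of friends $F_j\subset N\setminus\{j\}$ of size $Q_j$. Her *in-degree* is the number of players who name her as a friend. Put $W_{jl}=1/Q_j$ if $l\in F_j$ and $W_{jl}=0$ otherwise. The state $\mathbb S=(X_j,F_j)_{j\in N}$ is public.

Each player chooses an action in $\{0,\dots,K\}$. We code it as $Y_j\in\{0,e_1,\dots,e_K\}\subset\mathbb R^K$ and write $\Delta$ for the convex hull of these vectors. The payoffs of actions $1,\dots,K$ relative to action $0$ are the entries of
$$\beta X_j+\alpha\sum_l W_{jl}Y_l+\epsilon_j,$$
where $\epsilon_j$ is private information. The parameter $\theta=(\beta,\alpha)$ is a $K\times(d+K)$ matrix, which we also view as a vector. A generic point of the parameter space $\Theta$ is $c=(b,a)$, and $|\cdot|$ is the Euclidean norm.

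### 2.1. Bayesian Nash equilibrium

Let $G(v)\in\Delta$ be the choice probabilities of a player with payoff vector $v+\epsilon_j$. Let $V=\{bx+am: c\in\Theta,\ x\in\mathcal X,\ m\in\Delta\}$.

**Assumption 1.** The shocks are i.i.d. across players, independent of $\mathbb S$, and have a known density. The map $G$ is real analytic on a neighborhood of $V$ and sends $V$ into the interior of $\Delta$.

**Assumption 2.** The sets $\mathcal X$ and $\Theta$ are compact, and $\theta$ lies in a fixed compact subset of the interior of $\Theta$.

Assumption 1 covers logit and probit. Equilibrium choice probabilities at the parameter $c$ solve
$$\sigma_j=G\Big(bX_j+a\sum_lW_{jl}\sigma_l\Big),\qquad j\in N.\tag{1}$$

### 2.2. Unique equilibrium

**Assumption 3.** For some norm $\|\cdot\|$ on $\mathbb R^K$ and its operator norm,
$$\rho\equiv\max_{c\in\Theta,\,x\in\mathcal X,\,m\in\Delta}\|G'(bx+am)\,a\|<1.$$

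**Lemma 1.** *Under Assumptions 1–3, (1) has a unique solution $\sigma(c)$. For logit shocks, the norm can be chosen so that*
$$\rho\le\tfrac14\max_{c\in\Theta}\ \max_{0\le k,k',l,l'\le K}|a_{kl}-a_{k'l}-a_{kl'}+a_{k'l'}|,$$
*where $a_{k0}=a_{0l}=0$.*

Xu's Assumption 8 requires $|a_{kl}-a_{k'l}|<(K+1)/K$. It thus implies $\rho<1/2$ if $K=1$ and $\rho<3/4$ if $K\ge2$.

From now on we condition on $\mathbb S$, so the $Y_j$ are independent with means $\sigma_j(\theta)$. We fix $\gamma\in(\rho,1)$. Unless stated otherwise, constants $C$ depend only on $G$, $\mathcal X$, $\Theta$, $\gamma$ and the norm.

### 2.3. Faster decay from observed actions

Let $N_{(i,h)}$ be the set of players reached from $i$ in at most $h$ friendship steps. The *layer* $L_{(i,h)}$ consists of those at distance exactly $h$. The *record of radius $h$* of player $i$ contains the covariates, friend lists and actions of the members of $N_{(i,h)}$. It is what $h$ waves of a snowball survey reveal.

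Solve (1) on $N_{(i,g)}$ with $\sigma_l=0$ outside this set, and call the $i$th component $\sigma_i^g(c)$. This is Xu's approximation. Its error is $O(\gamma^g)$.

To measure the influence of $j\in L_{(i,k)}$ on $i$, start a random walk at $i$ with transition matrix $W$, killed at players without friends. Let $\tau$ be its first time in $L_{(i,k)}$, and put
$$\omega_{ij}=\mathbb E\big[\gamma^\tau\,\mathbb 1(\tau<\infty\text{ and the walk is at }j\text{ at time }\tau)\big].$$
Then $\omega_{ii}=1$, and since $\tau\ge k$,
$$\sum_{j\in L_{(i,k)}}\omega_{ij}\le\gamma^k,\qquad \omega_{ij}\le\sum_{t\ge k}\gamma^t(W^t)_{ij}.\tag{2}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $C,\kappa>0$ with the following property. For every $\mathbb S$, every $i$ and all integers $g,H\ge0$, there are statistics $T_{i1}(c),\dots,T_{iH}(c)\in\mathbb R^K$, smooth in $c$, such that $T_{ik}$ is computed from the record of radius $g+k$ and:*

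*(i)* $\displaystyle\Big\|\sigma_i(\theta)-\sigma_i^g(\theta)-\sum_{k=1}^H\mathbb E\,T_{ik}(\theta)\Big\|\le C\gamma^{\,g+H^2/2}$.

*(ii) For all actions, $T_{ik}$ and its derivative in $c$ are bounded on $\Theta$ by $C\gamma^ge^{-2\kappa k^2}$.*

*(iii) $T_{ik}$ depends on $Y_j$ only if $j\in L_{(i,g+l)}$ for some $1\le l\le k$. Changing this $Y_j$ moves $T_{ik}$ by at most $Ce^{-2\kappa k^2}\omega_{ij}$.*

The statistics are given explicitly in Appendix A. To see the idea, consider a binary game on a directed path. Let $u_k$ be the error made at distance $k$ when the game is cut at distance $h$, so that $|u_k|\lesssim\rho^{h-k}$. The error at the center has the form $u_1f_1$, where $f_1$ can be regarded as a function of $u_2$. Write $f_1=c_1+u_2f_2$, regard $f_2$ as a function of $u_3$, and continue:
$$u_0=c_1u_1+c_2u_1u_2+\dots+c_{h-1}u_1\cdots u_{h-1}+u_1\cdots u_hf_h.$$
No $u_k$ is squared, so each term but the last has an unbiased estimator. The last term is at most $C^h\rho^{h^2/2}$. The proof must also handle cycles and layers of any size, and keep the noise of the estimated terms small.

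## 3. Identification

The researcher collects records for a set $I\subset N$ of $n$ players, chosen independently of the shocks. Xu's setting is $I=N$. We condition on $I$ and allow $(\mathbb S,I,\theta)$ to vary with $n$.

**Assumption 4.** There is $\mu>0$ such that, for all $n$ and all $c\in\Theta$,
$$\frac1n\sum_{i\in I}|\sigma_i(c)-\sigma_i(\theta)|^2\ge\mu|c-\theta|^2.$$

Write $\dot\sigma_i$ for the Jacobian in $c$, and put
$$Z_i=\dot\sigma_i^\top\big(\operatorname{diag}(\sigma_i)-\sigma_i\sigma_i^\top\big)^{-1},\qquad J_n=\frac1n\sum_{i\in I}Z_i(\theta)\dot\sigma_i(\theta).$$
The score of $Y_i$ is $Z_i(Y_i-\sigma_i)$, and $J_n$ is the average Fisher information. By Assumption 4, the eigenvalues of $J_n$ are at least $\mu$. In Xu's setting the converse holds.

**Lemma 2.** *Suppose Assumptions 1–3 hold with logit shocks, $I=N$, and in-degrees are bounded. If the eigenvalues of $J_n$ are bounded away from zero, then Assumption 4 holds.*

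In proving his Theorem 3, Xu shows that $J_n$ converges in probability to a nonsingular matrix. His hypotheses therefore imply Assumptions 1–3, and they imply Assumption 4 with probability approaching one.

## 4. Estimation

Choose integers $g$ and $H$, which may depend on $n$. For each $i\in I$, draw $R_i\in\{0,\dots,H\}$ and collect the record of radius $g+R_i$.

**Assumption 5.** (i) $n\gamma^{2g+H^2}\to0$. (ii) The $R_i$ are i.i.d. and independent of the actions, with $\pi_k\equiv\mathbb P(R_i\ge k)\ge e^{-\kappa k^2}$ for $1\le k\le H$.

The nonrandom choice $R_i=H$ is allowed. Let $\tilde\theta$ be the AMLE, which maximizes over $\Theta$ the likelihood of $(Y_i)_{i\in I}$ with $\sigma_i^g$ in place of $\sigma_i$. Define $Z_i^g$ by the same substitution, and let
$$U_i(c)=\sum_{k=1}^{R_i}\frac{T_{ik}(c)}{\pi_k},\qquad \Psi(c)=\frac1n\sum_{i\in I}Z_i^g(c)\big[Y_i-\sigma_i^g(c)-U_i(c)\big].$$
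Our estimator $\hat\theta$ is a zero of $\Psi$ in $\Theta$ nearest to $\tilde\theta$. If there is no zero, set $\hat\theta=\tilde\theta$.

The benchmark $\hat\theta_{MLE}$ maximizes the exact likelihood of $(Y_i)_{i\in I}$, which requires all of $\mathbb S$. When $I=N$, it is the full-information MLE.

### 4.1. Asymptotic analysis

One player's action may enter many of the corrections $U_i$. We measure this overlap by
$$\chi_n^2=\frac1n\sum_{j\in N}\Big(\sum_{i\in I}\bar\omega_{ij}\Big)^2,\qquad \bar\omega_{ij}=\sum_{l=1}^He^{-\kappa l^2}\omega_{ij}\,\mathbb 1\big(j\in L_{(i,g+l)}\big).$$
The next theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1–5 hold.*

*(i) There is a constant $g_0$, not depending on $n$, such that if $g\ge g_0$ and $\chi_n=O(1)$, then $\sqrt n(\hat\theta-\theta)=O_p(1)$.*

*(ii) If $g\to\infty$, however slowly, and $\chi_n\to0$, then $\sqrt n(\hat\theta-\hat\theta_{MLE})\overset p\to0$ and*
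$$\sqrt n\,J_n^{1/2}(\hat\theta-\theta)\overset d\to \mathcal N(0,\mathrm{Id}).\tag{3}$$
*Moreover, $n^{-1}\sum_{i\in I}Z_i^g(\hat\theta)\dot\sigma_i^g(\hat\theta)-J_n\overset p\to0$.*

If $H=0$, then $\chi_n=0$, and $\hat\theta$ equals the AMLE with probability approaching one. The AMLE therefore satisfies (3) whenever $n\gamma^{2g}\to0$, with no degree bound and no assumption on how links and covariates are generated. In view of Section 3, this contains Xu's Theorem 3. For $H>0$ we need to bound the overlap.

**Lemma 3.** *(i) If friendships are reciprocal and $I=N$, then $\chi_n^2\le C\gamma^{2g}\,n^{-1}\sum_j(Q_j/Q_{\min})^2$, where $Q_{\min}$ is the smallest positive degree.*

*(ii) If in-degrees are at most $c_0$, then $\chi_n^2\le C(c_0)\,(\gamma^2c_0)^g$.*

*(iii) If in-degrees are at most $c_0$ and $I$ is a simple random sample from $N$, then $\mathbb E\chi_n^2\le C(c_0)\,\gamma^{2g}(1+c_0^g\,n/\#N)$.*

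The cost of the survey is also controlled. Suppose $Q_j\le\bar Q$ for all $j$, where $\bar Q\ge2$, and take $\pi_k=e^{-\kappa k^2}$. The expected number of players in a record is then at most
$$2\bar Q^g+\sum_{k\ge1}e^{-\kappa k^2}\bar Q^{g+k}\le C(\bar Q)\,\bar Q^g,\tag{4}$$
whatever $H$ is. Theorem 2, Lemma 3 and (4) give the following.

**Corollary 1.** *Suppose Assumptions 1–4 and 5(ii) hold, and let $H=\lceil\sqrt{\ln n/\ln(1/\gamma)}\,\rceil+1$.*

*(i) If in-degrees are bounded and $g=g_0$, then $\hat\theta$ is $\sqrt n$-consistent. If the $Q_j$ are also bounded and $\pi_k=e^{-\kappa k^2}$, the expected number of players surveyed is $O(n)$.*

*(ii) The conclusions of Theorem 2(ii) hold for some $g=o(\sqrt{\ln n})$ in each of these cases:*

- *friendships are reciprocal, $I=N$, and $n^{-1}\sum_j(Q_j/Q_{\min})^2\le e^{o(\sqrt{\ln n})}$;*
- *in-degrees are at most $c_0<\gamma^{-2}$;*
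- *in-degrees are bounded and $I$ is a simple random sample with $n/\#N\to0$.*

*If in addition all degrees are bounded, then $g$ and the expected size of a record can be made to diverge arbitrarily slowly.*

*Remark.* Reciprocal small-world networks with polylogarithmic degrees fall under the first case of (ii). A logarithmic radius may cover such a network entirely, whereas each of our records contains $n^{o(1)}$ players.

### 4.2. Lower bounds on the radius

An *$h$-wave estimator* is any function of the records of radius $h$ of the members of $I$. Fix a model $(G,\mathcal X,\Theta)$ and the constants in Assumptions 2 and 4, and call $(\mathbb S,I,\theta)$ *admissible* if these assumptions hold.

We call an error $e$ *unavoidable* for a class of estimators if each of them has $\mathbb P(|\hat\theta-\theta|\ge e)\ge1/2$ at some admissible configuration made of disjoint directed paths, one starting at each member of $I$. Both parts of Corollary 1 apply to such networks.

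**Theorem 3.** *Let $K=1$ and $\lambda\in(0,1)$. For each statement below, there is a model satisfying Assumptions 1–3, with $\rho$ as close to $\lambda$ as desired, and there are constants $\mu,C>0$ for which it holds. In (i)–(iii), $n\ge3$ and $h\ge1$ are arbitrary.*

*(i) For a suitable shock distribution, the error $\lambda^{2h^2}(2h)^{-Ch}$ is unavoidable for $h$-wave estimators.*

*(ii) For logit shocks and $\lambda=1/4$, the error $\exp(-C^h)$ is unavoidable for $h$-wave estimators.*

*(iii) For logit shocks, the error $\lambda^h/C$ is unavoidable for $h$-wave estimators that use no actions other than $(Y_i)_{i\in I}$.*

*(iv) For logit shocks, there is $c_0$ such that, if $\sqrt n\lambda^h\to\infty$, no $h$-wave estimator satisfies (3) along all admissible sequences whose degrees are at most $c_0$.*

By (i), $\sqrt n$-consistency along all admissible sequences requires
$$h\ge(\tfrac12-o(1))\sqrt{\ln n/\ln(1/\lambda)}.$$
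The radius in Corollary 1 is thus optimal within a factor of two over the models allowed by Assumptions 1–3. By (ii), logit shocks require a radius of order at least $\ln\ln n$, and no fixed radius gives even consistency. By (iii), the AMLE needs $h\ge\frac12\ln n/\ln(1/\lambda)-O(1)$, so no sharper analysis of it could yield Corollary 1. By (iv), the overlap condition for efficiency cannot be replaced by a degree bound alone.

## 5. Conclusion

Observed actions of neighbors reduce the radius needed to estimate a network game from order $\ln n$ to order $\sqrt{\ln n}$. On bounded-degree networks, they also allow the parametric rate at a survey cost linear in $n$.

Several questions remain open. For logit shocks in particular, we locate the optimal radius only between the orders $\ln\ln n$ and $\sqrt{\ln n}$. We retain a contraction condition, so multiple equilibria are excluded. Finally, the results are asymptotic. The constants in Theorem 1 may be large, and we have not studied finite-sample performance.

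## Appendix A. Equilibrium and the subnetwork expansion

### A.1. Proof of Lemma 1

By Assumption 3, the right side of (1) is a $\rho$-contraction of $\Delta^N$ in the norm $\max_j\|\sigma_j\|$. This gives existence and uniqueness.

For logit shocks, let $\|u\|=\sum_{k=0}^K|u_k|$, where $u_0=-\sum_{k\ge1}u_k$. The unit ball is the convex hull of the vectors $(e_l-e_{l'})/2$, where $e_0=0$. Take such a vector $u$, and let $v=au$ and $v_0=0$. With $p_0,\dots,p_K$ the logit probabilities,
$$\|G'v\|=\sum_{k=0}^Kp_k\Big|v_k-\sum_{k'}p_{k'}v_{k'}\Big|\le\tfrac12\max_{k,k'}|v_k-v_{k'}|,$$
because a mean absolute deviation is at most half the range. Substituting $v_k=(a_{kl}-a_{kl'})/2$ gives the bound. ∎

### A.2. Maps between layers

Extend the norm to $\mathbb C^K$ by $\|u+\mathrm iv\|=\max_t\|u\cos t+v\sin t\|$. This preserves the operator norms of real matrices. For arrays $v=(v_j)$, write $\|v\|=\max_j\|v_j\|$.

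Fix $\eta\in(\rho,\gamma)$. For $r>0$, put $\delta=(1-\eta)r/2$ and define the convex sets
$$\Omega=\{z\in\mathbb C^K:\operatorname{dist}(z,\Delta)<r\},\qquad\Omega_0=\{z\in\mathbb C^K:\operatorname{dist}(z,\Delta)\le r-\delta\}.$$
By analyticity and compactness, we can choose $r$ and a complex neighborhood $\tilde\Theta$ of $\Theta$ so that, for all $x\in\mathcal X$, the map $G(bx+am)$ is holomorphic in $(c,m)\in\tilde\Theta\times\Omega$ and $\eta$-Lipschitz in $m$.

Shrink $\tilde\Theta$ so that $G(bx+am)$ is within $\delta$ of $\Delta$ when $m\in\Delta$. Since $\eta r+\delta=r-\delta$, it then lies in $\Omega_0$ for all $m\in\Omega$. Let $D\ge\delta$ be the diameter of $\Omega$. All bounds below are uniform in $c\in\tilde\Theta$.

Fix $i$ and write $L_k=L_{(i,k)}$. If $L_k$ is empty, $\Omega^{L_k}$ is a single point. For an array $v$ on $L_k$, define
$$|v|_k=\sum_{j\in L_k}\omega_{ij}\|v_j\|.$$

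Let $k\ge1$. All friends of members of $N_{(i,k-1)}$ lie in $N_{(i,k-1)}\cup L_k$. Given values $z\in\Omega^{L_k}$, the equations (1) for $j\in N_{(i,k-1)}$ have a unique solution with components in $\Omega_0$, by contraction. The solution is a uniform limit of iterates, so it is holomorphic in $(c,z)$. Its restriction to $L_{k-1}$ defines a map
$$\varphi_k:\Omega^{L_k}\to\Omega_0^{L_{k-1}},$$
which is determined by the covariates and friend lists in $N_{(i,k-1)}$. We claim that
$$\|\varphi_k(z)-\varphi_k(z')\|\le\eta\|z-z'\|,\qquad|\varphi_k(z)-\varphi_k(z')|_{k-1}\le|z-z'|_k.\tag{A.1}$$

Let $d_j$ be the distance between the two solutions at $j$, with $d_j=\|z_j-z_j'\|$ on $L_k$. Then $d_j\le\eta\sum_lW_{jl}d_l$ on $N_{(i,k-1)}$. Iterating gives $d_j\le\mathbb E_j[\eta^\tau d_{\xi}\,\mathbb 1(\tau<\infty)]$, where $\tau\ge1$ and $\xi$ are the time and place at which the walk from $j$ first enters $L_k$. This proves the first inequality. A walk from $i$ enters $L_{k-1}$ before $L_k$, so the strong Markov property and $\eta\le\gamma$ prove the second.

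By uniqueness, $\sigma_i^g=\varphi_1\circ\dots\circ\varphi_{g+1}(0)$, and the equilibrium satisfies $\sigma_{L_{k-1}}=\varphi_k(\sigma_{L_k})$. Also $\sigma_i=\sigma_i^g$ for $g\ge\#N$. Hence $\sigma_i$ and $\sigma_i^g$ are bounded and holomorphic on $\tilde\Theta$, with
$$\|\sigma_i(c)-\sigma_i^g(c)\|\le D\gamma^g.\tag{A.2}$$

### A.3. Expansion over a block of layers

For a holomorphic $f:\Omega^{L_k}\to\mathbb C^K$, let $\|f\|_\infty$ be its supremum norm and $[f]$ its Lipschitz constant with respect to $|\cdot|_k$. Given a base point $o_k\in\Omega_0^{L_k}$ and an array $v$ on $L_k$, define a holomorphic function on $\Omega^{L_{k+1}}$ by
$$(S_vf)(z)=\int_0^1f'\big(o_k+s(\varphi_{k+1}(z)-o_k)\big)\,v\;ds.$$
This expression is linear in $f$ and in $v$. By the fundamental theorem of calculus,
$$f(\varphi_{k+1}(z))=f(o_k)+(S_vf)(z)\quad\text{when }v=\varphi_{k+1}(z)-o_k.\tag{A.3}$$
We use three bounds:
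$$\|S_vf\|_\infty\le\frac{\|v\|}{\delta}\|f\|_\infty,\qquad[S_vf]\le\frac{\|v\|}{\delta}[f],\qquad\|S_vf\|_\infty\le|v|_k\,[f].\tag{A.4}$$
To prove them, take $w,w'\in\Omega_0^{L_k}$. Cauchy's estimate on the disc $|\zeta|<\delta/\|v\|$, applied to $f(w+\zeta v)$, gives the first. Applied to $f(w+\zeta v)-f(w'+\zeta v)$ and combined with (A.1), it gives the second. The third follows from $\|f'(w)v\|\le[f]\,|v|_k$.

Now fix a block length $m\ge1$. Choose the base points $o_{k+m}=0$ and $o_{l-1}=\varphi_l(o_l)$ for $k<l\le k+m$. Write
$$f_l\langle v_k,\dots,v_{l-1}\rangle=S_{v_{l-1}}\cdots S_{v_k}f,$$
which is a function on $\Omega^{L_l}$, with $f_k=f$. For $z\in\Omega^{L_{k+m}}$, let $z_{k+m}=z$ and $z_{l-1}=\varphi_l(z_l)$. For arrays $y_l$ on the layers $L_l$, define
$$t(y)=\sum_{l=k}^{k+m-1}f_l\langle y_k-o_k,\dots,y_{l-1}-o_{l-1}\rangle(o_l),$$
$$f^+(z)=f_{k+m}\langle z_k-o_k,\dots,z_{k+m-1}-o_{k+m-1}\rangle(z).$$

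**Lemma 4.** *Let $B=2D/\delta$, and let $t(Y)$ be the value of $t$ at the observed actions.*

*(i) At $c=\theta$, $f(\sigma_{L_k})=\mathbb E\,t(Y)+f^+(\sigma_{L_{k+m}})$.*

*(ii) $\|t(Y)\|\le B^m\|f\|_\infty$. Changing one action $Y_j$ moves $t(Y)$ by at most $DB^m[f]\,\omega_{ij}$.*

*(iii) $\|f^+\|_\infty\le B^m\eta^{m(m-1)/2}\|f\|_\infty$ and $[f^+]\le B^m\eta^{m(m-1)/2}[f]$.*

*Proof.* (i) Applying (A.3) $m$ times gives $f(z_k)=t(z_k,z_{k+1},\dots)+f^+(z)$. Take $z=\sigma_{L_{k+m}}$, so that $z_l=\sigma_{L_l}$. The function $t$ is affine in each layer separately, and actions in different layers are independent. Hence $\mathbb E\,t(Y)=t(\sigma)$.

(ii) The sum defining $t$ has $m$ terms, and each direction $y_l-o_l$ has norm at most $D$. The first bound in (A.4) gives $\|t(Y)\|\le m(D/\delta)^m\|f\|_\infty$.

If $Y_j$ changes, with $j\in L_l$, the direction in layer $l$ changes by an array $v$ with $|v|_l\le D\omega_{ij}$. In each affected term, apply the second bound of (A.4) before layer $l$, the third at layer $l$, and the first after it. The total change is at most $m(D/\delta)^mD\omega_{ij}[f]$.

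(iii) By (A.1), $\|z_l-o_l\|\le D\eta^{k+m-l}$. The exponents are $m,m-1,\dots,1$, so
$$\|f^+\|_\infty\le(D/\delta)^m\eta^{m(m+1)/2}\|f\|_\infty.$$
To compare $f^+(z)$ with $f^+(z')$, change the $m$ directions and the evaluation point one at a time. For the evaluation point, use the second bound of (A.4) throughout. For the direction in layer $l$, argue as in (ii), using $|z_l-z'_l|_l\le|z-z'|_{k+m}$. This loses only the exponent belonging to layer $l$, which is at most $m$. Each of the $m+1$ changes is therefore at most
$$(D/\delta)^m\eta^{m(m-1)/2}[f]\,|z-z'|_{k+m}.$$
Since $m+1\le2^m$, the claim follows. ∎

### A.4. Proof of Theorem 1

For $H=0$, the theorem is (A.2). For $H\ge1$, a single block would give the required bias, but its noise bound would contain the factor $B^H$. We therefore use blocks of increasing length, each of which estimates the remainder left by the previous one.

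Choose an integer $\nu\ge2$ with $\eta^{(1-1/\nu)^2}<\gamma$. Define $0=k_0<k_1<\dots<k_{\bar q}=H$ by $k_{q-1}=\lfloor k_q/\nu\rfloor$. Put $m_0=0$ and $m_q=k_q-k_{q-1}\ge(1-1/\nu)k_q$.

Start from $f^{(0)}=\varphi_1\circ\dots\circ\varphi_{g+1}-\sigma_i^g$ on $\Omega^{L_{g+1}}$. By (A.1), $\|f^{(0)}\|_\infty\le D\gamma^g$ and $[f^{(0)}]\le1$. For $q=1,\dots,\bar q$, apply Section A.3 to $f^{(q-1)}$ with $k=g+1+k_{q-1}$ and $m=m_q$. Set
$$T_{ik_q}=t(Y),\qquad f^{(q)}=(f^{(q-1)})^+,$$
and let all other $T_{ik}$ be zero.

The statistic $T_{ik_q}$ involves only $\varphi_1,\dots,\varphi_{g+1+k_q}$ and actions in layers $g+1,\dots,g+k_q$. It is thus a function of the record of radius $g+k_q$. It is holomorphic in $c\in\tilde\Theta$ and real on $\Theta$.

By Lemma 4(iii),
$$\|f^{(q)}\|_\infty\le D\gamma^gA_q,\qquad[f^{(q)}]\le A_q,\qquad\text{where }A_q=B^{k_q}\eta^{m_q(m_q-1)/2}.$$
By Lemma 4(i), the bias in part (i) of the theorem equals $f^{(\bar q)}(\sigma_{L_{g+1+H}})$. The choice of $\nu$ gives
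$$A_{\bar q}\le(B/\sqrt\eta)^H\,\eta^{(1-1/\nu)^2H^2/2}\le C\gamma^{H^2/2},$$
which proves (i).

By Lemma 4(ii), $\|T_{ik_q}\|\le D\gamma^gB^{m_q}A_{q-1}$, and changing $Y_j$ moves $T_{ik_q}$ by at most $D\omega_{ij}B^{m_q}A_{q-1}$. We have $k_1<\nu$, and $m_{q-1}\ge k_{q-1}/2\ge k_q/(4\nu)$ for $q\ge2$. Hence, for any fixed $0<\kappa<\ln(1/\eta)/(64\nu^2)$,
$$B^{m_q}A_{q-1}=B^{k_q}\eta^{m_{q-1}(m_{q-1}-1)/2}\le Ce^{-2\kappa k_q^2}.$$
This proves (iii) and the bound on $T_{ik}$ in (ii). That bound holds on $\tilde\Theta$, so Cauchy's estimate gives the bound on the derivative. ∎

### A.5. Proof of Lemma 2

Let $x_i$ stack $X_i$ and $\sum_jW_{ij}\sigma_j(\theta)$. For $y\in\mathbb R^N$, write $\|y\|_n^2=n^{-1}\sum_iy_i^2$. The row sums of $W$ are at most one, and its column sums are at most the in-degree bound $c_0$. Thus $\|Wy\|_n\le\sqrt{c_0}\,\|y\|_n$.

Take a $K\times(d+K)$ matrix $e$ with $|e|=1$. Let $w_i=|ex_i|$, and let $y_i$ be the $\|\cdot\|$-norm of the derivative of $\sigma_i$ at $\theta$ in the direction $e$. Differentiating (1) gives $y\le Cw+\rho Wy$ componentwise. Hence $\max_iy_i\le C$, and iterating $s$ times gives
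$$\|y\|_n\le C(s,c_0)\|w\|_n+C\rho^s.$$
The hypothesis on $J_n$ bounds $\|y\|_n$ away from zero. Taking $s$ large shows that $\|w\|_n$ is bounded away from zero, uniformly in $e$ and $n$.

For any $c\in\Theta$, (1) gives
$$(c-\theta)x_i=G^{-1}(\sigma_i(c))-G^{-1}(\sigma_i(\theta))-a\sum_jW_{ij}\big(\sigma_j(c)-\sigma_j(\theta)\big).$$
The log-odds map $G^{-1}$ is Lipschitz on $G(V)$. Taking root mean squares over $i$ yields Assumption 4. ∎

## Appendix B. Asymptotic properties

### B.1. Proof of Theorem 2

By (A.2) and Cauchy's estimate, $\sigma_i^g$ and its derivatives of any fixed order are uniformly bounded and Lipschitz on $\Theta$. They differ from those of $\sigma_i$ by $O(\gamma^g)$. All choice probability vectors lie in the compact subset $G(V)$ of the interior of $\Delta$. The same statements therefore hold for $Z_i^g$ and for the log-likelihood terms.

*Step 1: the AMLE.* The average approximated log-likelihood has independent, bounded and uniformly Lipschitz terms. By Chebyshev's inequality on a finite net, it differs from its expectation by $o_p(1)$, uniformly on $\Theta$. This expectation is within $C\gamma^g$ of the expected exact log-likelihood. By Pinsker's inequality and Assumption 4, the latter is smaller at $c$ than at $\theta$ by at least $\mu|c-\theta|^2/2$. Thus
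$$\mu|\tilde\theta-\theta|^2\le C\gamma^g+o_p(1).\tag{B.1}$$

*Step 2: the estimating function.* Evaluate all functions at $\theta$, and let $\xi_n=n^{-1/2}\sum_{i\in I}Z_i(Y_i-\sigma_i)$. Then
$$\begin{aligned}\sqrt n\,\Psi(\theta)-\xi_n={}&\frac1{\sqrt n}\sum_{i\in I}(Z_i^g-Z_i)(Y_i-\sigma_i)+\frac1{\sqrt n}\sum_{i\in I}Z_i^g(\sigma_i-\sigma_i^g-\mathbb EU_i)\\&-\frac1{\sqrt n}\sum_{i\in I}Z_i^g(U_i-\mathbb EU_i).\end{aligned}$$
The first term is $O_p(\gamma^g)$ by independence. Since $\mathbb EU_i=\sum_k\mathbb ET_{ik}$, the second is $O(\sqrt n\gamma^{g+H^2/2})=o(1)$.

For the third term we use the Efron–Stein inequality (Steele, 1986). If a real function of independent variables moves by at most $d_j$ when its $j$th argument changes, its variance is at most $\frac12\sum_jd_j^2$.

By Theorem 1(ii) and Assumption 5(ii), $U_i$ and its derivative are bounded by $C\gamma^g$. Changing $R_i$ thus moves $\sum_iZ_i^gU_i$ by at most $C\gamma^g$. By Theorem 1(iii), changing $Y_j$ with $j\in L_{(i,g+l)}$ and $1\le l\le H$ moves $U_i$ by at most
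$$C\omega_{ij}\sum_{k\ge l}e^{-\kappa k^2}\le C\bar\omega_{ij}.$$
Other actions do not enter $U_i$. The third term therefore has mean square at most $C(\gamma^{2g}+\chi_n^2)$, and
$$\sqrt n\,\Psi(\theta)=\xi_n+O_p(\gamma^g+\chi_n)+o(1).\tag{B.2}$$

*Step 3: the Jacobian.* The terms containing $U_i$ contribute $O(\gamma^g)$ to $\dot\Psi(c)$. The remaining part is uniformly Lipschitz in $c$. At $\theta$, it is an average of independent bounded terms with expectation $-J_n+O(\gamma^g)$. Hence, uniformly on a ball around $\theta$,
$$|\dot\Psi(c)+J_n|\le C(|c-\theta|+\gamma^g)+O_p(n^{-1/2}).\tag{B.3}$$

*Step 4: the zero of $\Psi$.* Suppose $\chi_n=O(1)$, so that $\Psi(\theta)=O_p(n^{-1/2})$ by (B.2). Choose $\varepsilon$ small and then $g_0$ large. By (B.1) and (B.3), for $g\ge g_0$ the following hold with probability approaching one:

- the map $c\mapsto c+J_n^{-1}\Psi(c)$ is $\frac12$-Lipschitz on the ball $\{|c-\theta|\le\varepsilon\}\subset\Theta$;
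- $|J_n^{-1}\Psi(\theta)|\le\varepsilon/8$;
- $|\tilde\theta-\theta|\le\varepsilon/4$.

The map then sends the ball into itself. So $\Psi$ has exactly one zero $\theta^*$ in the ball, and $|\theta^*-\theta|\le2|J_n^{-1}\Psi(\theta)|$. This zero is within $\varepsilon/2$ of $\tilde\theta$, while every other zero is at least $3\varepsilon/4$ away. Hence $\hat\theta=\theta^*$, which proves (i).

Under the conditions of (ii), integrate (B.3) along the segment from $\theta$ to $\hat\theta$ and use (B.2). This gives
$$\sqrt n(\hat\theta-\theta)=J_n^{-1}\xi_n+o_p(1).$$
The scores are independent, centered and bounded, and $\operatorname{Var}(\xi_n)=J_n\ge\mu\,\mathrm{Id}$. Lyapunov's theorem gives (3).

When $H=0$, an interior AMLE is itself a zero of $\Psi$. The MLE is thus the case $H=0$, $g=\#N$, and it has the same expansion. Consistency of the information estimator follows from the bounds at the start of the proof. ∎

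### B.2. Proof of Lemma 3

(i) Reciprocity gives $\sum_iQ_i(W^t)_{ij}=Q_j$, so $\sum_i(W^t)_{ij}\le Q_j/Q_{\min}$ for $t\ge1$. By (2), $\sum_i\bar\omega_{ij}\le C\gamma^gQ_j/Q_{\min}$. Square and average over $j$.

(ii) By (2), the row sums of $\bar\omega$ are at most $C\gamma^g$. At most $c_0^{g+l}$ players $i$ have $j\in L_{(i,g+l)}$. The column sums are therefore at most
$$\sum_{l\ge1}e^{-\kappa l^2}(\gamma c_0)^{g+l}\le C(c_0)(\gamma c_0)^g.$$
Now $\chi_n^2$ is at most the largest row sum times the largest column sum.

(iii) With $p=n/\#N$, simple random sampling gives
$$\mathbb E\Big(\sum_{i\in I}\bar\omega_{ij}\Big)^2\le p\sum_{i\in N}\bar\omega_{ij}^2+p^2\Big(\sum_{i\in N}\bar\omega_{ij}\Big)^2.$$
Sum over $j$, divide by $n$, and use the row and column bounds from (ii). ∎

## Appendix C. Proof of Theorem 3

We use Le Cam's two-point method with mixtures that match moments, as in Lepski, Nemirovski and Spokoiny (1999).

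### C.1. The configurations

Let $d=2$ and $\theta=(1,\beta_2,\alpha)$ with $\alpha>0$. Let $\Theta$ be a small closed ball around $(1,\beta^*,\alpha)$. The values $\alpha$ and $\beta^*$, and a compact interval $E$, are specified in each part. Divide $I$ into three groups whose sizes differ by at most one.

1. Members of the first group have covariates $(-\alpha/2,0)$ and no friends.
2. Members of the second have the same covariates and one friend each. The friend is outside $I$, has the same covariates, and has no friends.
3. Each member of the third has covariates $(0,1)$ and is player $0$ of a path $0\to1\to\dots\to h+1$. Players $1,\dots,h$ have covariates $(-\alpha/2,0)$. Player $h+1$ has no friends and has covariates $(x,0)$ with $x\in E$.

Let $\mathcal X$ be the set of all these covariate values. The *hidden value* $x$ does not appear in a record of radius $h$.

In each part, $G$ has a positive continuous derivative, so it is bi-Lipschitz on bounded intervals. Let $s$ be the root mean square of $\sigma_i(c)-\sigma_i(\theta)$ over $I$. The first group gives $|b_1-1|\le Cs$, and the second then gives $|a-\alpha|\le Cs$. The choice probability of player $1$ on a path is uniformly Lipschitz in $(b_1,a)$ and does not depend on $b_2$. The third group therefore gives $|b_2-\beta_2|\le Cs$. Thus Assumption 4 holds, with $\mu$ independent of $n$, $h$ and the hidden values.

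Suppose two values of $\beta_2$ at distance $2e$, each paired with a distribution for $x$, give the same law to the data used from one path. Draw the hidden values independently across paths. The two laws of the full data then coincide. Under one of them, any given estimator errs by at least $e$ with probability at least $1/2$. The same is then true for some fixed hidden values, so $e$ is unavoidable.

Below, $p_l$ denotes the choice probability of player $l$ on a path.

### C.2. Part (i)

Choose $v_0\in(\lambda/2,1/2)$ and $v_1<\ln(1/2-v_0)$. Let $G$ be a distribution function with a positive continuous density such that
$$G(v)=\tfrac12+v\ \text{ for }|v|\le v_0,\qquad G(v)=e^v\ \text{ for }v\le v_1.$$
Take $\alpha=\lambda$, $\beta^*=v_1-2$ and $E=[-\lambda/2,-\lambda/2+\varepsilon]$. If $\varepsilon$ and $\Theta$ are small, then $V\subset(-\infty,v_1)\cup(-v_0,v_0)$. Assumptions 1–3 hold with $\rho$ close to $\lambda$.

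Restrict $x$ to the points $x_s=-\lambda/2+s\varepsilon/(2h+1)$, $s=0,\dots,2h+1$. For $l\ge1$, $p_l=1/2+\lambda^{h+1-l}x_s$ is affine in $s$. Also $p_0$ is a constant multiple of $e^{\beta_2}w^s$, where
$$w=\exp\big(\lambda^{h+1}\varepsilon/(2h+1)\big)\in(1,2).$$
Each outcome of $(Y_0,\dots,Y_h)$ thus has probability $P_1(s)+e^{\beta_2}P_2(s)w^s$. Here $P_1$ and $P_2$ are polynomials of degree at most $h$ that do not depend on $\beta_2$.

Represent a distribution of $s$ by its generating polynomial. The mean of $P_1(s)$ is a linear function of the derivatives of this polynomial at $1$, up to order $h$. The mean of $P_2(s)w^s$ is a linear function of its derivatives at $w$, up to order $h$.

Let $M$ generate the uniform distribution on $\{0,\dots,2h+1\}$. Let $R$ be the Taylor polynomial of degree $h$ of $M(z)/(z-1)^{h+1}$ at $w$. For $\varepsilon_h>0$, put
$$\tilde M(z)=M(z)+\varepsilon_h(z-1)^{h+1}R(z).$$
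This polynomial has degree at most $2h+1$. Up to order $h$, it agrees with $M$ at $1$ and with $(1+\varepsilon_h)M$ at $w$.

Cauchy's estimate on the circle $|z-w|=(w-1)/2$ bounds the Taylor coefficients of $R$ at $w$ by $C^h(w-1)^{-(2h+1)}$. With a larger $C$, the same bound holds for the coefficients of $(z-1)^{h+1}R(z)$ in powers of $z$. Enlarging $C$ again, the choice
$$\varepsilon_h=C^{-h}(w-1)^{2h+1}$$
makes all coefficients of $\tilde M$ nonnegative. Since $\tilde M(1)=1$, it generates a probability distribution.

The pairs $(\beta^*,M)$ and $(\beta^*-\ln(1+\varepsilon_h),\tilde M)$ give the same law to $(Y_0,\dots,Y_h)$, and both parameters are admissible when $C$ is large. Finally, $w-1\ge\lambda^{h+1}\varepsilon/(2h+1)$ gives $\frac12\ln(1+\varepsilon_h)\ge\lambda^{2h^2}(2h)^{-Ch}$. ∎

### C.3. Part (ii)

Let $G$ be logistic, $\alpha=1$, $\beta^*=-1/2$ and $E=[-9/2,-7/2]$. Put $\psi(z)=G(z-1/2)$ and $A=\psi([-4,-3])$. At $\beta_2=\beta^*$, the vector $(p_{h+1},\dots,p_0)$ equals $(z,\psi(z),\dots,\psi^{h+1}(z))$, where powers denote iterates and $z$ ranges over $A$.

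Call a polynomial *multi-affine* if it is affine in each variable. Write $\|P\|_1$ for the sum of the absolute values of its coefficients. We first show that every multi-affine $P$ in $r\ge1$ variables with $\|P\|_1=1$ satisfies
$$\sup_{z\in A}|P(z,\psi(z),\dots,\psi^{r-1}(z))|\ge\exp(-C^r).\tag{C.1}$$

Let $\mathcal P_r$ be the set of functions $P(z,\dots,\psi^{r-1}(z))$ with $P$ multi-affine and $\|P\|_1\le1$. Consider the connected open set
$$\mathcal U=\{|z|<10\}\cap\big(\{|\operatorname{Im}z|<1\}\cup\{\operatorname{Re}z<-2\}\big).$$
On $\mathcal U$ we have $|1+e^{1/2-z}|>1$, so $\psi$ maps $\mathcal U$ into the unit disc, which lies in $\mathcal U$. Every $f\in\mathcal P_r$ is thus holomorphic and bounded by $10$ on $\mathcal U$.

Let $A'=[-4,-3]\cup([-4,-3]+2\pi\mathrm i)\subset\mathcal U$. By the two-constants theorem (Ransford, 1995, Section 4.3), there is $\zeta\in(0,1)$ such that every bounded holomorphic $f$ on $\mathcal U$ satisfies
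$$\sup_{A'}|f|\le\big(\sup_A|f|\big)^\zeta\big(\sup_{\mathcal U}|f|\big)^{1-\zeta}.$$

Take $f\in\mathcal P_r$ and let $s=\sup_A|f|$. Write $f(z)=f_0(\psi(z))+zf_1(\psi(z))$ with $f_0,f_1\in\mathcal P_{r-1}$. Since $\psi$ has period $2\pi\mathrm i$,
$$f(z+2\pi\mathrm i)-f(z)=2\pi\mathrm i\,f_1(\psi(z)),\qquad z\in[-4,-3].$$
It follows that $\sup_A|f_1|\le10s^\zeta/\pi$, and then that $\sup_A|f_0|\le30s^\zeta$. After $r$ such steps, every coefficient of $P$ is bounded by $30^{1/(1-\zeta)}s^{\zeta^r}$. If $\|P\|_1=1$, some coefficient has absolute value at least $2^{-r}$. This proves (C.1).

Now reveal $Y_{h+1}$ as well. The law of $(Y_0,\dots,Y_{h+1})$ is determined by the means of the multi-affine monomials in $(p_0,\dots,p_{h+1})$. As the distribution of $x$ varies, these means fill a compact convex set.

Suppose the sets for $\beta^*$ and $\beta^*+\varepsilon$ are disjoint. A separating hyperplane gives a multi-affine $P$ with $\|P\|_1=1$ that, for every $x\in E$, is negative under $\beta^*$ and positive under $\beta^*+\varepsilon$. The change in $\beta_2$ affects only $p_0$, and by at most $\varepsilon$. Hence $|P|\le\varepsilon$ under $\beta^*$ for every $x$. If $\varepsilon<\exp(-C^{h+2})$, this contradicts (C.1). The two sets therefore intersect, and Section C.1 gives the claim after enlarging $C$. ∎

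### C.4. Parts (iii) and (iv)

Let $G$ be logistic, $\alpha=4\lambda$, $\beta^*=-\alpha/2$ and $E=[0,1]$. Put $u_l=p_l-1/2$ and $u=u_{h+1}\in[0,1/4]$. For $1\le l\le h$, we have $u_l=\frac12\tanh(2\lambda u_{l+1})$. Since $y-y^3/3\le\tanh y\le y$ for $y\ge0$,
$$\lambda^{h+1-l}u/C\le u_l\le\lambda^{h+1-l}u.\tag{C.2}$$

Compare two configurations. In the first, $\beta_2=\beta^*$ and all hidden values are $0$. In the second, all hidden values equal $x$ and $\beta_2=\beta^*-\alpha u_1$. Both have $p_0=1/2$, so they give the same law to $(Y_i)_{i\in I}$. Taking $x$ to be a small positive constant proves (iii).

For (iv), merge the paths so that level $l$ has at most $\lceil n/c_0^l\rceil$ players, each with in-degree at most $c_0$. This changes neither the $p_l$ nor $\mu$. Fix $M>0$. Since $\sqrt n\lambda^h\to\infty$, for large $n$ we can choose $x$ with $\alpha u_1=M/\sqrt n$. By (C.2), $u_l\le CM\lambda^{-l}/\sqrt n$. The Kullback–Leibler divergence between the two laws of the records is then at most
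$$4\sum_{l=1}^h(nc_0^{-l}+1)u_l^2\le CM^2\sum_{l\ge1}(c_0\lambda^2)^{-l}+o(1).$$
If $c_0$ is large relative to $M$, the total variation distance is eventually at most $1/2$. Any estimator then errs by at least $M/(2\sqrt n)$ with probability at least $1/4$ in one of the two configurations. Since $J_n\ge\mu\,\mathrm{Id}$, this contradicts (3) when $M$ is large relative to $\mu^{-1/2}$. ∎
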